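# Deep Homogeneous Mixtures: Correction, Separation, and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaini, Poupart and Yu stated that a generic latent tree model on any tree has exponentially large tensor rank. We show that their theorem is false as printed, identify the missing hypothesis, and give a short probabilistic proof of the corrected theorem for all trees and all numbers of states. The hypothesis holds exactly when the special distribution used in their argument exists. For their principal applications we give a second proof, which needs no special distribution, genericity argument or induction: the relevant matrix is a product of invertible matrices. When all hidden variables have the same number of states, this determines the rank exactly. We also prove their entrywise approximation bound in a few lines, improving $O(1/\epsilon^2)$ to $O(1/\epsilon)$.

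## 1 Introduction

Mixtures of product densities are a basic tool of multivariate density estimation. A latent tree model (LTM) can describe such a mixture with few parameters even when it has very many components. A depth separation theorem says that those components are needed, so that no small shallow mixture has the same density.

The main separation result of Jaini, Poupart and Yu [1, Theorem 4.3] is a statement of this kind for arbitrary trees. **It cannot be proved as printed, because it fails for a tree with four binary observed variables.** Its bound ignores the hidden variables through which dependence has to travel.

Our first contribution is to add a capacity condition on those variables and prove the resulting theorem directly. The condition excludes only cases in which the distribution required by the original argument does not exist.

Our second contribution concerns disjoint paths, which suffice for hidden Markov models (HMMs), tensorial mixture models and models with groups of sibling leaves. We assign times to the hidden nodes and read off a factorization into invertible matrices. This replaces both the specialization argument of [1] and the induction of [7]. Finally, we shorten and strengthen the approximation bound [1, Theorem 5.1].

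Notation is fixed in §2. Separation is treated in §3 and approximation in §4, and §5 concludes. The proofs are in Appendix A and use no result of [1].

## 2 Latent Tree Models as Homogeneous Mixtures

Write $[n]=\{1,\dots,n\}$. Given linearly independent densities $f^i_1,\dots,f^i_{k_i}$ for each of $d\ge2$ observed variables $X_i$, a homogeneous mixture has the form
$$f(\mathbf x)=\sum_{j_1,\dots,j_d}\mathcal W_{j_1,\dots,j_d}\prod_{i=1}^d f^i_{j_i}(x_i).$$
The least number of rank-one tensors summing to $\mathcal W$ is $\operatorname{rank}(\mathcal W)$. Requiring nonnegative factors gives $\operatorname{rank}_+(\mathcal W)\ge\operatorname{rank}(\mathcal W)$. A shallow mixture over these bases contributes one rank-one term per component, so either rank bounds its size from below.

**Latent tree models.** Let $\mathsf T$ be a rooted tree whose leaves are the observed variables and whose other nodes are hidden. Each node $v$ carries a variable $Y_v\in[n_v]$. At the leaf $X_i$ this variable is the index of the chosen basis density, so $n_{X_i}=k_i$. The joint law is
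$$\Pr(Y=y)=p(y_{\rm root})\prod_{v\ne{\rm root}}M_v(y_{\pi(v)},y_v),\tag{1}$$
where $\pi(v)$ is the parent of $v$. The distribution $p$ and the stochastic matrices $M_v$ are the conditional probability tables (CPTs). The tensor $\mathcal W$ is the marginal of (1) on the leaves.

"Almost surely" refers to CPTs whose free parameters have a joint Lebesgue density.¹ We use the standard fact that a nonzero real polynomial vanishes only on a Lebesgue null set.

**Flattenings.** For distinct leaves $S_1,\bar S_1,\dots,S_m,\bar S_m$, define the matrix
$$F(x,y)=\Pr\big(Y_{S_i}=x_i,\ Y_{\bar S_i}=y_i\text{ for all }i\in[m]\big).$$
The map $\mathcal W\mapsto F$ is linear and sends rank-one tensors to matrices of rank at most one. Hence
$$\operatorname{rank}(\mathcal W)\ge\operatorname{rank}(F).\tag{2}$$
Throughout, $P_i$ is the path from $S_i$ to $\bar S_i$, including its ends.

## 3 Depth Separation

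Theorem 4.3 of [1] asserts that almost surely
$$\operatorname{rank}(\mathcal W)\ge\prod_{i=1}^m\min\{r_i,\bar r_i,k_i,\bar k_i\}\tag{3}$$
whenever no two of the $S_i$ are siblings and no two of the $\bar S_i$ are siblings. Here $k_i,\bar k_i$ count the states of $S_i,\bar S_i$, and $r_i,\bar r_i$ count the states of their parents.

**Example 3.1.** Give the root $d\ge4$ hidden children, each with one observed child, and let every node have $r\ge2$ states. No two leaves are siblings, so (3) and [1, Corollary 4.5] claim rank at least $r^{\lfloor d/2\rfloor}$. But the leaves are independent given the root, so $\operatorname{rank}(\mathcal W)\le r$ for all CPTs.

The bound can also fail for HMMs. Take three hidden nodes with $3,2,3$ states and leaves with $3$ states. The two outer leaves give the value $3$ in (3), whereas conditioning on the middle hidden node gives rank at most $2$.

In both cases some node has too few states for the paths passing through it. Ruling this out repairs the theorem.

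**Theorem 3.2.** *Let $\mathsf T$ be any LTM, let $S_1,\bar S_1,\dots,S_m,\bar S_m$ be distinct leaves, and let $t_1,\dots,t_m$ be positive integers such that*
$$\prod_{i:\,v\in P_i}t_i\le n_v\qquad\text{for every node }v.\tag{4}$$
*Then almost surely $\operatorname{rank}(\mathcal W)\ge\prod_{i=1}^m t_i$.*

Taking $t_i=\min\{r_i,\bar r_i,k_i,\bar k_i\}$ gives (3) for every pairing that satisfies (4). Other pairings can still be used with smaller $t_i$. The paths may overlap, and no assumption about siblings is needed. The two principal applications in [1] follow with their original bounds.

**Corollary 3.3.** *Suppose every parent of a leaf has $r$ states and every leaf has at least $r$ states.*

*(a) If the leaves form sibling groups of size $b\ge2$, then almost surely $\operatorname{rank}(\mathcal W)\ge r^{d/b}$.*

*(b) If $\mathsf T$ is an HMM, that is, a chain of hidden nodes with one leaf each, then almost surely $\operatorname{rank}(\mathcal W)\ge r^{\lfloor d/2\rfloor}$.*

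The argument in [1] breaks at its equation (35). That equation claims parameters under which the paired leaves agree, with different pairs independent and uniform. Our proof constructs such parameters under (4). The next result shows that no weaker condition allows them.

**Proposition 3.4.** *Suppose that, for some CPTs, $Y_{S_i}=Y_{\bar S_i}$ with probability one for all $i$, and $(Y_{S_1},\dots,Y_{S_m})$ is uniform on $\prod_i[t_i]$. Then (4) holds.*

The paths used for Corollary 3.3 are disjoint. In that situation we can dispense with special parameters and work with the given CPTs.

**Theorem 3.5.** *Suppose $P_1,\dots,P_m$ are vertex-disjoint and all CPT entries are positive. Suppose also that every hidden node of $P_i$ has $t_i$ states and every CPT on an edge of $P_i$ has rank $t_i$. Then $\operatorname{rank}(\mathcal W)\ge\operatorname{rank}(F)=\prod_i t_i$.*

The idea is visible in a chain $H_1\to H_2\to H_3\to H_4$. Its joint law, with rows $(h_1,h_3)$ and columns $(h_2,h_4)$, is
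$$(\operatorname{diag}(p)\otimes I)\,(M_{H_2}\otimes I)\,D\,(I\otimes M_{H_4}),$$
where $D$ is diagonal and lists the entries of $M_{H_3}$. Edges on the paths give Kronecker factors, and all other edges give positive diagonal factors.

Let $\tau$ be the least number of hidden nodes needed to meet every path between two distinct leaves.

**Corollary 3.6.** *Suppose all hidden nodes have $r$ states and all leaves have at least $r$ states. Whenever the CPTs are positive and every $M_v$ has rank $r$, and hence almost surely,*
$$\operatorname{rank}(\mathcal W)=\operatorname{rank}_+(\mathcal W)=r^\tau.$$
*If every node has at most $c$ children, then $\tau\ge(d-1)/c$. For $c=2$ we have $\tau=\lfloor d/2\rfloor$.*

The paths that give $r^\tau$ satisfy (4). In this setting, therefore, Theorem 3.2 is sharp on every tree and implies every true instance of (3). Example 3.1 has $\tau=1$, while trees of bounded degree have exponential rank for $r\ge2$.

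**Earlier work.** Bounding a generic rank through one flattening and one special parameter value is the method of Cohen, Sharir and Shashua [2], and it is followed in [1]. Khrulkov, Novikov and Oseledets [3] apply it to tensor trains, and Buczyńska [4] to arbitrary binary trees. Sending indices along paths is the construction of Cui et al. [5, Theorem 3.8]. The results in [3–5] allow arbitrary tensors at the nodes, so they do not directly give generic statements about LTMs.

Our proof of Theorem 3.2 borrows both of these ideas. Its simplification is to specify random variables in place of coefficient tensors. This removes the conversion to a hierarchical tensor format, the expansion of that format, and the contraction of the special tensors.

The closest correct theorem for LTMs that we know is due to Snyman, Fox and Bryant [7], who credit an equivalent result to Casanellas and Fernández-Sánchez [6]. They determine all flattening ranks when every node has the same number of states and the CPTs are positive and invertible. Thus that case of Theorem 3.5 is theirs, and our contribution to it is the proof. They induct on the number of paths, removing an extremal path, conditioning, moving the root and computing a null space at each step. We replace these steps by one transfer-matrix product, which extends the four-leaf factorization displayed at the end of [7]. A related composition of isomorphisms, with freely chosen tensors, appears in [5, Proposition 3.10]. The greedy step in Corollary 3.6 is the classical packing and covering argument for subtrees of a tree; compare [8].

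## 4 Approximate Representation

Let $\epsilon\text{-rank}^\infty(\mathcal W)$ be the least rank of a tensor within $\epsilon$ of $\mathcal W$ in every entry, and define $\epsilon\text{-rank}^\infty_+$ likewise. The trace norm $\|\mathcal W\|_{\rm tr}$ is the minimum of $\sum_j\lambda_j$ over decompositions $\mathcal W=\sum_j\lambda_j\mathcal U_j$, where $\lambda_j>0$ and each $\mathcal U_j$ has rank one and unit Euclidean norm.

Theorem 5.1 of [1] states that $\epsilon\text{-rank}^\infty(\mathcal W)\le c\|\mathcal W\|_{\rm tr}/\epsilon^2$, and its proof invokes the convergence of the conditional gradient method. A variance computation gives more.

**Theorem 4.1.** *For every real tensor $\mathcal W$ and every $\epsilon>0$,*
$$\epsilon\text{-rank}^\infty(\mathcal W)\le3\|\mathcal W\|_{\rm tr}/\epsilon.$$
*If $\mathcal W$ is nonnegative, then also*
$$\epsilon\text{-rank}^\infty_+(\mathcal W)\le\min\{\|\mathcal W\|_1/\epsilon,\ \|\mathcal W\|_{\rm tr}^2/\epsilon^2\}.$$

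This gives the inequality of [1] with $c=3$ for $\epsilon\le1$. Some restriction on $\epsilon$ is necessary: a tensor whose only nonzero entry is $2\epsilon$ has $\epsilon$-rank one, while the printed bound is $2c/\epsilon$. For density tensors, $\|\mathcal W\|_{\rm tr}\le\|\mathcal W\|_1=1$, so the nonnegative version holds with $c=1$, and at most $1/\epsilon$ components are needed.

In particular, the exponent $2$ is not tight at bounded trace norm. The example given for tightness in [1] has trace norm at least $1/\epsilon^2$.

The sampling step in our proof is Maurey's [9], and discarding small entries is standard in sparse approximation. Discrepancy theory gives the rate $1/\epsilon$ with an extra factor $\sqrt{\log\prod_i k_i}$ [10, Remark 1]. We avoid that factor because correcting one entry costs only one unit of rank.

## 5 Conclusion

The separation theorem of [1] needs a capacity condition, and with that condition it follows by sharing one random variable along each path. For disjoint paths, a product of invertible matrices gives the bound under explicit conditions on the CPTs. The bound is exact when the hidden nodes have a common number of states and the leaves have at least as many. We do not determine the exact rank for general numbers of states.

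## Footnote

¹ One may instead fix linearly independent conditional densities at each leaf and randomize only the hidden CPTs. Then $\mathcal W$ is the joint law of the leaves' parents. Applying random leaf CPTs to its modes cannot increase its rank, so our almost sure lower bounds carry over by Fubini's theorem. Example 3.1 applies under either convention.

## A Proofs

**Proof of Theorem 3.2.** Let $\xi_1,\dots,\xi_m$ be independent, with $\xi_i$ uniform on $[t_i]$, and set
$$Y_v=(\xi_i: v\in P_i).$$
By (4), this tuple can be encoded in $[n_v]$. Its law has the form (1): going down from the root, each node draws $\xi_i$ afresh if it is the highest node of $P_i$, and copies its other coordinates from its parent. CPT rows for unused states are filled with arbitrary distributions.

For these CPTs, $Y_{S_i}=Y_{\bar S_i}=\xi_i$. So the submatrix of $F$ with rows and columns in $\prod_i[t_i]$ is a positive multiple of the identity. The determinant of that submatrix is therefore a nonzero polynomial in the free CPT parameters, and is nonzero almost surely. Now apply (2). ∎

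**Proof of Corollary 3.3.** For (a), pair two leaves in each sibling group. For (b), pair $X_{2i-1}$ with $X_{2i}$. In both cases the paths are vertex-disjoint and contain only leaves and their parents, so (4) holds with $t_i=r$. ∎

**Proof of Proposition 3.4.** Condition (4) is immediate at the leaves. If a hidden node $v$ lies on $P_i$, then $Y_{S_i}$ and $Y_{\bar S_i}$ are both independent and equal given $Y_v$. Hence $Y_v$ determines them. Thus $Y_v$ determines the tuple $(Y_{S_i}:v\in P_i)$, which takes $\prod_{i:v\in P_i}t_i$ values. ∎

**Proof of Theorem 3.5.** Let $a_i,b_i$ be the parents of $S_i,\bar S_i$, possibly equal, and put
$$G(x,y)=\Pr(Y_{a_i}=x_i,\ Y_{b_i}=y_i\text{ for all }i).$$
Then $F=(\bigotimes_iM_{S_i})^{\top}G\,(\bigotimes_iM_{\bar S_i})$. Both Kronecker products have full row rank, so it suffices to show that $G$ is invertible.

Give each hidden node an integer *time* that increases by one at every step from $a_i$ to $b_i$ along $P_i$, and is unchanged across all other edges between hidden nodes. This is possible because the paths are disjoint and a tree has no cycles. Shift the times to run from $0$ to $L$. Let $q_i(s)$ be the hidden node of $P_i$ at time $s$, taken to be $a_i$ before the path starts and $b_i$ after it ends. Write $z_s$ for the tuple of states of $q_1(s),\dots,q_m(s)$. Thus $z_0$ and $z_L$ index the rows and columns of $G$.

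The law of the hidden nodes is (1) without its leaf factors. We sort its factors into two kinds.

* Each factor not on a path edge, including $p$, involves nodes of a single time. Multiply those of time $s$ and sum out the off-path nodes of time $s$, which occur in no other factor. The result is a positive function of $z_s$, which we write as a diagonal matrix $D_s$.
* The path edges between times $s-1$ and $s$ give a matrix $K_s=\bigotimes_iK_{s,i}$, indexed by $(z_{s-1},z_s)$. Here $K_{s,i}$ is the CPT between $q_i(s-1)$ and $q_i(s)$, transposed if necessary. If these two nodes coincide, $K_{s,i}$ is the identity, which forces the repeated coordinates to agree.

Summing over the intermediate tuples is matrix multiplication, so
$$G=D_0K_1D_1\cdots K_LD_L.$$
Every factor is invertible. ∎

**Proof of Corollary 3.6.** Condition on $\tau$ hidden nodes that meet every leaf-to-leaf path. The leaves become independent, so $\operatorname{rank}_+(\mathcal W)\le r^\tau$.

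For the lower bound, call the highest node of a leaf-to-leaf path its *top*. Among the paths containing no previously chosen top, choose one whose top is deepest, and repeat until none remains. The chosen tops meet every path, so we obtain $m\ge\tau$ paths.

These paths are vertex-disjoint. Indeed, if a later path met an earlier one at $v$, then its ascent from $v$ to its own top would pass through the earlier top, which is at least as deep. Theorem 3.5 now gives $\operatorname{rank}(\mathcal W)\ge r^m\ge r^\tau$.

Finally, deleting $\tau$ nodes with at most $c$ children each leaves at most $1+c\tau$ components. Separating all leaves therefore requires $d\le1+c\tau$. Disjointness gives $\tau\le m\le d/2$, so $\tau=\lfloor d/2\rfloor$ when $c=2$. ∎

**Proof of Theorem 4.1.** Let $N=\|\mathcal W\|_{\rm tr}$, and note that $\|\mathcal W\|_\infty\le\|\mathcal W\|_2\le N$. If $N\le\epsilon$, the zero tensor suffices.

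Otherwise write $\mathcal W=\sum_j\lambda_j\mathcal U_j$ with $\sum_j\lambda_j=N$, and put $t=\lceil N/\epsilon\rceil\le2N/\epsilon$. Let $\mathcal Z$ be the average of $t$ independent tensors, each equal to $N\mathcal U_j$ with probability $\lambda_j/N$. Then
$$\mathbb E\|\mathcal Z-\mathcal W\|_2^2\le N^2/t\le N\epsilon.$$
For some outcome, therefore, at most $N/\epsilon$ entries have error greater than $\epsilon$. Correct each of them with a tensor having a single nonzero entry. The resulting rank is at most $t+N/\epsilon\le3N/\epsilon$.

If $\mathcal W$ is nonnegative, keep only its entries exceeding $\epsilon$. Each is a nonnegative rank-one tensor. Their number is at most $\|\mathcal W\|_1/\epsilon$, and also at most $\|\mathcal W\|_2^2/\epsilon^2\le N^2/\epsilon^2$. ∎
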